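\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rmax}{\rho_{\max}}

\title{Fixed Step-Size Off-Policy Temporal Difference Learning:\\ A Determinant Barrier to Polynomial Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether any linear update rule with one fixed step size can learn the TD solution of every off-policy problem with polynomially many samples. The question is suggested by GTD2-MP, the mirror-prox version of gradient TD learning. We show that this algorithm is stable on all problems with a single step size, but solves a perturbed saddle-point problem. We then study all time-invariant affine recursions with iterate averaging, allowing any number of auxiliary variables and of samples per update. Let $\gamma$ be the discount factor, $\rmax$ the bound on the importance weights, and $A$ the TD matrix. If $\gamma^2\rmax\le1$, the answer is yes. If $\gamma^2\rmax>1$, the answer is no: on an explicit family of problems, every recursion that is stable and consistent on all problems has error at least $n^{-K\det(A)^2}$ with probability tending to one, where $K$ depends on the recursion. An algorithm with linear complexity attains error $O(n^{-c\det(A)^2})$, so the squared determinant is the exact order of the best convergence exponent.
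\end{abstract}

\section{Introduction}

An off-policy learning rule that is stable and needs no tuning is an old aim of reinforcement learning (RL). In the on-policy setting such a rule is known. With iterate averaging and a constant step size computed from a bound on the features, TD(0) converges at the rate $n^{-1/2}$ on every problem (Lakshminarayanan \& Szepesv\'ari, 2018). In the off-policy setting, the natural candidates are the gradient TD algorithms GTD, GTD2 and TDC (Sutton et al., 2008, 2009). Liu et al.\ (2018) derived the first two from a saddle-point problem and gave polynomial sample complexity bounds for versions with projections and a step size that depends on the number of samples. They also introduced GTD2-MP, which adds an extragradient step. Their experiments use constant step sizes, and show GTD2-MP tolerating a much wider range of them than GTD2.

This robustness is real, and it has a cost. We will see that GTD2-MP is stable on every problem with one step size, but that its limit is not the TD solution. GTD2 has the right equilibrium, but no step size works on all problems. It is natural to look for a design with both advantages, perhaps using more dual variables, independent samples, momentum, or one of the other operator splittings that Liu et al.\ propose to explore. We therefore ask: \emph{among all linear update rules with fixed coefficients, is there one that finds the TD solution of every off-policy problem, and how fast can it be?}

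Our contributions are the following.
\begin{itemize}
\item We answer the question with matching bounds. Such rules exist (Theorem~\ref{thm:upper}). When $\gamma^2\rmax>1$, their best error is $n^{-\Theta(\det(A)^2)}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}), so none has polynomial sample complexity. The threshold $\gamma^2\rmax=1$ is sharp (Proposition~\ref{pro:td}).
\item We show that any such rule whose mean dynamics have the TD solution as equilibrium is unstable in $L^p$, for every $p>1$, near singular problems (Theorem~\ref{thm:exact}). Thus every rule that is mean-square stable on all problems is biased.
\item We identify the saddle-point problem that GTD2-MP solves and bound its bias (Proposition~\ref{pro:mp}). We also show that, with two or more features, no fixed step size makes averaged GTD or GTD2 stable and consistent on all problems (Corollary~\ref{cor:gtd}).
\end{itemize}

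The lower bound comes from the pole of the TD solution $A^{-1}b$ along $\det A=0$. To produce this pole, the mean update matrix needs an eigenvalue that equals one on all singular problems. Consistency prevents the eigenvalue from exceeding one, so it stays within $O(\det(A)^2)$ of one. Sampling noise then gives the iterates tails so heavy that averaging barely converges.

\section{Preliminaries}

A \emph{problem} consists of a finite Markov decision process with discount factor $\gamma\in(0,1)$, a target policy $\pi$, a behavior policy $\pi_b$ that covers $\pi$, and features $\phi(s)\in\R^d$ with entries in $[-1,1]$. Rewards take finitely many values in $[-1,1]$ and may be random. Samples $(s,a,r,s')$ are i.i.d., with $s$ drawn from a stationary distribution $\xi$ of $\pi_b$ and $a\sim\pi_b(\cdot|s)$. We write $\phi=\phi(s)$, $\phi'=\phi(s')$, $\Delta\phi=\phi-\gamma\phi'$, $\rho=\pi(a|s)/\pi_b(a|s)$ and $\delta(\theta)=r-\Delta\phi^\top\theta$. Let
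\[
\hat A=\rho\phi\Delta\phi^\top,\qquad \hat b=\rho r\phi,\qquad \hat C=\phi\phi^\top,
\]
and let $A$, $b$, $C$ be their expectations. If $A$ is non-singular, then so is $C$. The TD solution $\theta^*=A^{-1}b$ is then the zero of ${\rm MSPBE}(\theta)=(b-A\theta)^\top C^{-1}(b-A\theta)$. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

We fix $d$, $\gamma$ and $\rmax\ge1$, and denote by $\cC$ the class of problems with
\[
\rho\le\rmax,\qquad \det A\neq0,\qquad \|\theta^*\|\le1 .
\]
These correspond to the boundedness, non-singularity and feasibility assumptions of Liu et al.\ (2018).

\subsection{Fixed-Step Linear TD Algorithms}

\begin{definition}\label{def:alg}
A \emph{fixed-step linear algorithm} has a state $z_t\in\R^m$, with $z_0$ deterministic, and computes
\begin{equation}\label{eq:alg}
z_t=H(\omega_t)z_{t-1}+h(\omega_t),\qquad \theta_t=\Gamma z_t,\qquad \bar\theta_n=\frac1n\sum_{t=1}^n\theta_t .
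\end{equation}
Here $\omega_t$ consists of a fixed number of fresh samples, with their features and importance weights, and of an independent random seed with a fixed law on a finite set. The dimension $m$, the matrix $\Gamma$ and the functions $H,h$ are arbitrary. They do not depend on $t$, on $n$, or on the law of the samples.
\end{definition}

From now on, ``algorithm'' has this meaning. The definition covers TD(0), GTD, GTD2, TDC and their mirror-prox versions with constant step sizes. By enlarging the state or the block of samples, it also covers mini-batches, double sampling, momentum, periodic step sizes, periodically updated target weights, and extrapolation across several step sizes. For example, let $z=(\theta,y)$ and
\begin{equation}\label{eq:F}
\hat F=\begin{bmatrix}0&-\hat A^\top\\ \hat A&\hat M\end{bmatrix},\qquad F=\E[\hat F],
\end{equation}
with $\hat M=I$ for GTD and $\hat M=\hat C$ for GTD2. These two algorithms have $H=I-\alpha\hat F$. GTD2-MP has $\hat M=\hat C$ and $H=I-\alpha\hat F+\alpha^2\hat F^2$.

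We write $\bar H=\E[H(\omega)]$ and $\bar h=\E[h(\omega)]$. If $I-\bar H$ is invertible, we call $z^\circ=(I-\bar H)^{-1}\bar h$ the \emph{equilibrium}. For $p>0$ let
\[
\Psi_n=H(\omega_n)\cdots H(\omega_1),\qquad \beta(p)=\lim_{n\to\infty}\big(\E\|\Psi_n\|^p\big)^{1/n}.
\]
The limit exists by submultiplicativity.

\begin{definition}
On a given problem, an algorithm is \emph{$L^p$-stable} if $\beta(p)<1$, \emph{stable} if it is $L^p$-stable for some $p>0$, and \emph{consistent} if $\bar\theta_n\to\theta^*$ in probability. It is \emph{universal} if it is stable and consistent on every problem in $\cC$.
\end{definition}

Stability in this sense says that the top Lyapunov exponent of $\Psi_n$ is negative, so that the initial state is forgotten. It does not require bounded mean or variance. All our upper bounds follow from one standard estimate.

\begin{lemma}\label{lem:avg}
Let $p\in(1,2]$ and $\kappa\in(0,1]$, and suppose that $(\E\|H(\omega)z\|^p)^{1/p}\le(1-\kappa)\|z\|$ for all $z$. Then the algorithm is $L^p$-stable and $z^\circ$ exists. If $R$ bounds $\|z_0-z^\circ\|$ and all $\|H(\omega)z^\circ+h(\omega)-z^\circ\|$, then
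\[
\Big(\E\Big\|\frac1n\sum_{t=1}^nz_t-z^\circ\Big\|^p\Big)^{1/p}\le 6R\kappa^{-2}n^{1/p-1}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

\subsection{Related Work}

Bach and Moulines (2013) showed that one constant step size, with averaging, is enough for least-squares regression. For on-policy TD(0), problem-independent step sizes were given by Lakshminarayanan and Szepesv\'ari (2018) and Samsonov et al.\ (2024). Kobeissi and Berthier (2026) obtained an $O(1/n)$ mean-square bound that is also free of the conditioning of the features. Off-policy, the bounds of Liu et al.\ (2018), Lakshminarayanan and Szepesv\'ari (2017), Li et al.\ (2023) and Haque et al.\ (2024) for the gradient TD family use step sizes that decay, or that depend on the horizon or on the problem.

The closest work is that of Lakshminarayanan and Szepesv\'ari (2017, 2018), who asked when a class of problems admits a universal step size. Their negative examples concern a given recursion, in which only the step size is free. Our lower bounds allow the whole recursion to be redesigned. Their 2018 paper also gives a variant of GTD with a problem-independent step size and $O(1/n)$ mean-square error. By Corollary~\ref{cor:bias}, when $\gamma^2\rmax>1$, mean-square stability on all of $\cC$ is only possible around an equilibrium other than $\theta^*$.

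Heavy tails of affine recursions go back to Kesten (1973); see Buraczewski et al.\ (2016) for the associated limit theorems and Durmus et al.\ (2021) for linear stochastic approximation. The limit theorems need non-degeneracy conditions that an arbitrary algorithm may violate, so we prove a direct substitute (Lemma~\ref{lem:anti}). It uses the irreducibility notion of Bougerol and Picard (1992) together with its dual. The extremal norm and the invariant cone in the proof of Lemma~\ref{lem:block} are ideas of Protasov (1997, 2010). The pole of $A^{-1}b$ also underlies the non-existence of unbiased instrumental variable estimators at a fixed sample size (Hirano \& Porter, 2015). That result does not restrict convergence rates as $n\to\infty$.

Extragradient methods that reuse a sample are studied by Mishchenko et al.\ (2020) and Yoon and Loizou (2026), and the contraction inequality in Section~\ref{sec:mp} is the usual one for them. Algorithm~\ref{alg:det} combines the double sampling of Yao (2023) and Qian and Zhang (2023) with determinant weights, which Derezi\'nski and Mahoney (2019) used to remove inversion bias.

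\section{Saddle-Point Formulation of GTD2-MP}\label{sec:mp}

GTD2 takes a descent-ascent step on the sampled function $\hat L(\theta,y)=\langle\hat b-\hat A\theta,y\rangle-\frac12y^\top\hat Cy$. GTD2-MP (Liu et al., 2018, Algorithm~2) first takes this step to a trial point, and then updates $(\theta,y)$ with the gradients of the same $\hat L$ at the trial point. We show that this is a plain descent-ascent step on
\[
\hat L_\alpha=\hat L+\frac\alpha2\Big(\|\nabla_y\hat L\|^2-\|\nabla_\theta\hat L\|^2\Big).
\]

\begin{proposition}\label{pro:mp}
Let $0<\alpha\le1/(6d\rmax^2)$. GTD2-MP with step size $\alpha$ is stochastic gradient descent-ascent on the convex-concave function $L_\alpha=\E[\hat L_\alpha]$. On every problem in $\cC$ it is $L^2$-stable, $L_\alpha$ has a unique saddle point $(\theta_\alpha,y_\alpha)$, and
\[
\E\|\bar\theta_n-\theta_\alpha\|^2=O(1/n),\qquad {\rm MSPBE}(\theta_\alpha)\le4\alpha d\,\E[\rho^2\delta(\theta^*)^2].
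\]
\end{proposition}
\begin{proof}
Put $x=\rho\Delta\phi$, $e=\rho\delta(\theta)$ and $v=\phi^\top y$. Put also $k_1=\alpha\|\phi\|^2\le\frac12$ and $k_2=\alpha\|x\|^2\le1$. Then
\[
\hat L_\alpha=ve-\tfrac12v^2+\tfrac12k_1(e-v)^2-\tfrac12k_2v^2,
\]
which is convex in $\theta$ and concave in $y$. At the trial point, $v$ and $e$ become $v'=v+k_1(e-v)$ and $e'=e-k_2v$. The increments of GTD2-MP are therefore $\alpha xv'=-\alpha\nabla_\theta\hat L_\alpha$ and $\alpha\phi(e'-v')=\alpha\nabla_y\hat L_\alpha$.

For $z'=(I-\alpha\hat F)z$ we have $Hz=z-\alpha\hat Fz'$, and expanding the square gives
\[
\|Hz\|^2=\|z\|^2-2\alpha\langle\hat Fz',z'\rangle+\alpha^4\|\hat F^2z\|^2-\alpha^2\|\hat Fz\|^2 .
\]
Now $\hat F+\hat F^\top\succeq0$ and $\alpha\|\hat F\|\le3\alpha d\rmax\le\frac12$. Hence $\E\|Hz\|^2\le\|z\|^2-\frac34\alpha^2\|Fz\|^2$. The matrix $F$ is invertible because $A$ is, so Lemma~\ref{lem:avg} applies with $p=2$. The equilibrium is the unique critical point of $L_\alpha$, and thus its saddle point.

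Finally, $\hat L_\alpha\ge ve-v^2$, so $\max_yL_\alpha(\theta_\alpha,y)\ge\frac14{\rm MSPBE}(\theta_\alpha)$. At $\theta^*$ we have $\E[ve]=0$, so $L_\alpha(\theta^*,y_\alpha)\le\E[k_1e^2+(k_1-\frac12)v^2]\le\alpha d\,\E[\rho^2\delta(\theta^*)^2]$. The saddle-point inequality $\max_yL_\alpha(\theta_\alpha,y)\le L_\alpha(\theta^*,y_\alpha)$ completes the proof.
\end{proof}

\noindent\textbf{Remark:} The term $\frac12k_1e^2$ is a weighted squared TD error. GTD2-MP thus mixes GTD2 with a residual gradient update (Baird, 1995), much as the objective of Dai et al.\ (2018) does by design. The bias disappears when $\rho\delta(\theta^*)$ vanishes on every sample. This is consistent with the report of White and White (2016) that mirror-prox TD methods did best on Baird's example and poorly in most other domains.

\section{Convergence Rate Analysis}

We first give a universal algorithm with a finite-sample bound. The rest of the section shows that its very slow rate cannot be improved.

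\subsection{The Determinant TD Algorithm}

By Cramer's rule, $\theta^*$ solves $\det(A)^2\theta=\det(A)\,{\rm adj}(A)b$. The coefficient of $\theta$ is a positive scalar, and both sides can be sampled without bias from the Leibniz formula. Algorithm~\ref{alg:det} does this. With prefix and suffix products, an iteration takes $O(d)$ arithmetic operations.

\begin{algorithm}[ht]
\caption{Determinant TD}\label{alg:det}
\begin{algorithmic}[1]
\STATE Set $\theta_0=0$.
\FOR{$t=1,\dots,n$}
\STATE Draw $d$ samples $(\hat A_i,\hat b_i)$ and a uniform permutation $\tau$ of $\{1,\dots,d\}$.
\STATE Set $D=(2\rmax)^{-d}\,{\rm sgn}(\tau)\prod_{i=1}^d(\hat A_i)_{i,\tau(i)}$.
\STATE For each $j$, let $N_j$ be the same expression with the factor having $\tau(i)=j$ replaced by $(\hat b_i)_i$.
\STATE Compute an independent copy $D'$ of $D$ from $d$ new samples and a new permutation.
\STATE Set $\theta_t=\theta_{t-1}+\frac12D'(N-D\theta_{t-1})$.
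\ENDFOR
\STATE OUTPUT $\bar\theta_n=\frac1n\sum_{t=1}^n\theta_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:det} is universal. On every problem in $\cC$ and for all $n\ge1$,
\[
\E\|\bar\theta_n-\theta^*\|\le384\sqrt d\,\mu^{-4}\,n^{-\mu^2/2},\qquad\text{where }\mu=\frac{\det A}{d!\,(2\rmax)^d}.
\]
\end{theorem}
\begin{proof}
We have $|D|,|N_j|\le1$, $\E[D]=\mu$ and $\E[N]=\mu\theta^*$. The update matrix is $WI$, where $W=1-\frac12D'D\in[\frac12,\frac32]$ and $\E[W]=1-\mu^2/2$. The equilibrium is $\theta^*$. Let $p=1+\mu^2\in(1,2]$. Concavity of $w\mapsto w^{\mu^2}$ gives
\[
W^p\le W\big(1+\mu^2(W-1)\big)=W+\mu^2(W-1)+\mu^2(W-1)^2 .
\]
Hence $\E[W^p]\le1-\mu^2/4$. Lemma~\ref{lem:avg} applies with $\kappa=\mu^2/8$ and $R=\sqrt d$, and $1-1/p\ge\mu^2/2$.
\end{proof}

\subsection{Assumptions}

For the lower bounds we need a family of problems in which $A$ and $b$ vary freely.

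\begin{assumption}[\textbf{Polynomial Family}]\label{ass:fam}
$U\subset\R^{d\times d}\times\R^d$ is open. For each $u=(A,b)\in U$ we are given a problem with these values of $A$ and $b$, where $A$ may be singular. The observed samples range over one finite set. The probability of each is a polynomial in $u$ that is positive on $U$.
\end{assumption}

\begin{lemma}\label{lem:fam}
If $\gamma^2\rmax>1$, there is a family satisfying Assumption~\ref{ass:fam} with $U=\{\|A\|<\eta,\ \|b\|<\eta\}$ for some $\eta>0$. In this family $\rho\le\rmax$, and $C=\nu I$ for a constant $\nu>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fam}.
\end{proof}

We call this the \emph{ladder family}. Under Assumption~\ref{ass:fam}, the input $\omega$ of an algorithm ranges over a finite set of \emph{letters}, each with a positive polynomial probability $Q_u(\omega)$. The matrices $H(\omega)$ do not depend on $u$, and $\bar H(u)$, $\bar h(u)$ are polynomial in $u$. We write $\beta_u(p)$ for the growth rate at $u$.

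\begin{definition}
An algorithm is \emph{exact} on the family if, for all $u$ in some non-empty open subset of $U$, its equilibrium exists and $\Gamma z^\circ=A^{-1}b$.
\end{definition}

TD(0), GTD, GTD2 and TDC are exact for all positive step sizes. We will use the following elementary facts, in which $B=\max\{1,\max_\omega\|H(\omega)\|\}$.
\begin{itemize}
\item[(F1)] $\beta_u(p)^{1/p}$ is non-decreasing in $p$, by Jensen's inequality. Also $\beta_u(p)\le B^{p-p'}\beta_u(p')$ for $p'<p$.
\item[(F2)] $\beta_u(1)^{1+\varepsilon-q}\le\beta_u(q)^{\varepsilon}\,\beta_u(1+\varepsilon)^{1-q}$ for $0<q<1$ and $\varepsilon>0$, by H\"older's inequality.
\item[(F3)] $\beta_u(p)$ is continuous in $u$, because $\beta_{u'}(p)\ge\beta_u(p)\min_\omega Q_{u'}(\omega)/Q_u(\omega)$.
\item[(F4)] The spectral radius of $\bar H(u)$ is at most $\beta_u(1)$, because $\bar H^n=\E[\Psi_n]$.
\item[(F5)] Restricting the $H(\omega)$ to a common invariant subspace, or passing to the quotient by one, does not increase $\beta_u(p)$.
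\end{itemize}

\subsection{Lower Bounds on Performance}

Assumption~\ref{ass:fam} is in force throughout this subsection. It is enough to study the first coordinate of $n\bar\theta_n$. This is the output of a \emph{scalar system}
\[
z_t=H(\omega_t)z_{t-1}+h(\omega_t),\qquad S_n=\sum_{t=1}^n\big(G(\omega_t)z_{t-1}+g(\omega_t)\big),
\]
where $G$ and $g$ are the first rows of $\Gamma H$ and $\Gamma h$. When $I-\bar H(u)$ is invertible, the equilibrium output is $\vartheta(u)=\bar G(I-\bar H)^{-1}\bar h+\bar g$. We call a scalar system exact if $\vartheta(u)=(A^{-1}b)_1$ on a non-empty open set.

An arbitrary system may have coordinates that are never excited, or whose contributions to $S_n$ cancel. We remove them first. Call a system \emph{reduced} if no proper non-empty affine subspace of column vectors is invariant under all the maps $z\mapsto H(\omega)z+h(\omega)$, and no proper non-empty affine subspace of row vectors is invariant under all the maps $Y\mapsto YH(\omega)+G(\omega)$. We allow $m=0$, with $\beta\equiv0$.

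\begin{lemma}\label{lem:red}
Every scalar system has a \emph{reduction}: a reduced system, not depending on $u$, whose matrices arise from the $H(\omega)$ by restrictions and quotients, and which has the following properties. Wherever $\vartheta(u)$ is defined for the original system, it is defined and has the same value for the reduction. Wherever the original system is stable, the difference between the two outputs $S_n$ is bounded in probability.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}

The next lemma turns the growth of a moment into a statement about typical runs.

\begin{lemma}\label{lem:anti}
Suppose that a scalar system is stable at $u$, and that its reduction has $\beta_u(p)>1$ for some $p\ge1$. Then
\[
\sup_{x\in\R}\PP\big(|S_n-x|\le n^{1/p}\big)\to0 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:anti}.
\end{proof}

Since $1/(1+\varepsilon)-1\ge-\varepsilon$, it follows that for an algorithm that is stable at a non-singular $u$, and for $\varepsilon\ge0$,
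\begin{equation}\label{eq:transfer}
\beta_u(1+\varepsilon)>1\text{ for the reduction}\quad\Longrightarrow\quad\PP\big(\|\bar\theta_n-\theta^*\|\le n^{-\varepsilon}\big)\to0 .
\end{equation}
We need two more lemmas to find the smallest such $\varepsilon$. A family of matrices on $\R^m$, $m\ge1$, is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and $\R^m$. It is \emph{trivial} if $m=1$ and every matrix equals $1$.

\begin{lemma}\label{lem:block}
Let $\{H(\omega)\}$ be irreducible and non-trivial. Suppose that $\beta_u(1)\le1$ and that $1$ is an eigenvalue of $\bar H(u)$. Then this eigenvalue is algebraically simple, and $\beta_u(1/2)<1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\begin{lemma}\label{lem:div}
Let $O$ be an open neighborhood of a singular matrix $A_0$, and let $V\subset\R^d$ be compact. Let $f(A,v)$ be smooth on an open set containing $O\times V$, and zero at the points of $O\times V$ with $\det A=0$. Then there is $K$ such that $|f(A,v)|\le K|\det A|$ for all $A$ near $A_0$ and all $v\in V$. If also $f\ge0$ on $O\times V$, the same holds with $\det(A)^2$ in place of $|\det A|$.
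\end{lemma}
\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

\begin{proposition}\label{pro:key}
Consider an exact scalar system and a point $u_0=(A_0,b_0)\in U$ with $\det A_0=0$ and $\beta_{u_0}(1)\le1$. There are a constant $K_0$ and a real-analytic function $\lambda$ on a neighborhood of $u_0$ such that, on this neighborhood,
\begin{itemize}
\item[(i)] $\lambda(u)$ is a real eigenvalue of $\bar H(u)$, and $\lambda(u)=1$ whenever $\det A=0$;
\item[(ii)] $\beta_u(1+\varepsilon)>1$ whenever $K_0|1-\lambda(u)|<\varepsilon\le\frac12$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $\vartheta(u)=P(u)/\det(I-\bar H(u))$ with $P$ a polynomial. By exactness, the denominator is not the zero polynomial, and
\[
P(u)\det A=({\rm adj}(A)b)_1\,\det(I-\bar H(u))
\]
on an open set, hence identically. The polynomial $\det A$ is irreducible. It does not divide $({\rm adj}(A)b)_1$, which is non-zero and has degree $d-1$ in $A$. Therefore it divides $\det(I-\bar H(u))$.

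Choose a basis in which all the $H(\omega)$ are block triangular with irreducible diagonal blocks. Then $\det A$ divides $\det(I-\bar H'(u))$ for one diagonal block $H'$. This block is non-trivial, since otherwise $\det(I-\bar H(u))$ would vanish identically. Let $\beta'$ be its growth rate, so that $\beta'\le\beta$ by (F5). By Lemma~\ref{lem:block}, $1$ is a simple eigenvalue of $\bar H'(u_0)$, and $\beta'_{u_0}(1/2)<1$.

For $u$ near $u_0$, the matrix $\bar H'(u)$ thus has exactly one eigenvalue $\lambda(u)$ in a small fixed disc around $1$, and this eigenvalue is real and analytic in $u$. If $\det A=0$, then $1$ is an eigenvalue of $\bar H'(u)$, so $\lambda(u)=1$. This proves (i).

By (F3), we may shrink the neighborhood so that $|1-\lambda|\le\frac12$ and $\beta'_u(1/2)\le e^{-c}$ for some $c>0$. By (F4), $\beta'_u(1)\ge\lambda\ge e^{-2|1-\lambda|}$. Now (F2) with $q=\frac12$ gives, for $0<\varepsilon\le\frac12$,
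\[
\beta_u(1+\varepsilon)\ge\beta'_u(1+\varepsilon)\ge\beta'_u(1)^{1+2\varepsilon}e^{2c\varepsilon}\ge\exp\big(2c\varepsilon-4|1-\lambda(u)|\big).
\]
This proves (ii) with $K_0=2/c$.
\end{proof}

\subsubsection{Bound for Exact Algorithms}

The first bound assumes only that the algorithm has the right equilibrium.

\begin{theorem}\label{thm:exact}
Let an algorithm be exact on a family satisfying Assumption~\ref{ass:fam}, and let $u_0=(A_0,b_0)\in U$ have $\det A_0=0$.
\begin{itemize}
\item[(a)] For every $p>1$, we have $\beta_u(p)>1$ for all $u$ in a neighborhood of $u_0$.
\item[(b)] There is $K$ such that, at every non-singular $u$ near $u_0$ where the algorithm is stable,
\[
\PP\big(\|\bar\theta_n-\theta^*\|\le n^{-K|\det A|}\big)\to0 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
The reduction is exact by Lemma~\ref{lem:red}. Let $\beta$ denote its growth rate; by (F5), it is enough to prove (a) for this $\beta$.

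Suppose that $\beta_{u_0}(1)>1$. Then $\beta_u(1)>1$ near $u_0$. Part (a) follows from (F1), and (b) follows from \eqref{eq:transfer} with $\varepsilon=0$.

Otherwise Proposition~\ref{pro:key} applies. As $\lambda(u_0)=1$, it gives $\beta_{u_0}(p)>1$ for $1<p\le\frac32$. Then (F1) and (F3) give (a). Lemma~\ref{lem:div} gives $|1-\lambda(u)|\le K_1|\det A|$ near $u_0$. Part (b) now follows from Proposition~\ref{pro:key}(ii) and \eqref{eq:transfer} with $\varepsilon=(K_0K_1+1)|\det A|$.
\end{proof}

\subsubsection{Bound for Universal Algorithms}

We now prove the main result. It assumes neither exactness nor a finite limiting mean.

\begin{theorem}\label{thm:lower}
Let $\gamma^2\rmax>1$. For every universal algorithm there is $K<\infty$ such that
\[
\PP\Big(\|\bar\theta_n-\theta^*\|\le n^{-K\det(A)^2}\Big)\to0\qquad(n\to\infty)
\]
on every problem of the ladder family with $\|A\|\le\eta/2$, $\det A\ne0$ and $\|\theta^*\|\le1$.
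\end{theorem}
\begin{proof}
Let $\beta$ refer to the reduction, and let $U_1=\{(A,A\theta):\|A\|<\eta,\ \det A\neq0,\ \|\theta\|\le1\}$. The problems in $U_1$ belong to $\cC$. By consistency and \eqref{eq:transfer} with $\varepsilon=0$, we have $\beta_u(1)\le1$ on $U_1$. By (F3),
\begin{equation}\label{eq:le1}
\beta_{(A,A\theta)}(1)\le1\qquad\text{for all }\|A\|<\eta,\ \|\theta\|\le1 .
\end{equation}

Suppose first that $\beta_u(1)=1$ throughout $U_1$. At each $u\in U_1$, stability and (F1) give $q<1$ with $\beta_u(q)<1$. By (F2), $\beta_u(1+\varepsilon)>1$ for every $\varepsilon>0$. The theorem then holds with any $K>0$, by \eqref{eq:transfer}.

Otherwise $\beta_u(1)<1$ at some point of $U_1$, and hence on a non-empty open subset of $U_1$. At such $u$, the recursion has an integrable stationary solution, obtained by starting it in the infinite past. The state approaches this solution exponentially fast, and the ergodic theorem gives $S_n/n\to\vartheta(u)$ almost surely for the reduction. By consistency and Lemma~\ref{lem:red}, $\vartheta(u)=(A^{-1}b)_1$. So the reduction is exact.

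Let $X$ be the compact set of pairs $(A,\theta)$ with $\|A\|\le\eta/2$ and $\|\theta\|\le1$, and take $(A_0,\theta_0)\in X$ with $\det A_0=0$. By \eqref{eq:le1}, Proposition~\ref{pro:key} applies at $u_0=(A_0,A_0\theta_0)$. The function
\[
f(A,\theta)=1-\lambda(A,A\theta)
\]
vanishes when $\det A=0$. It is non-negative for $\|\theta\|\le1$, by (F4) and \eqref{eq:le1}. The second part of Lemma~\ref{lem:div} gives $f\le K_1\det(A)^2$ on a neighborhood of $(A_0,\theta_0)$ in $X$. By Proposition~\ref{pro:key}(ii) and \eqref{eq:transfer}, the conclusion holds with $K=K_0K_1+1$ at the non-singular points of a smaller neighborhood.

Finitely many such open neighborhoods cover the singular points of $X$, and we take the largest $K$. On the rest of $X$, $|\det A|$ is bounded below, so we can increase $K$ until $K\det(A)^2\ge1$ there. For these points it suffices, by Lemma~\ref{lem:anti}, that $\beta_u(p)>1$ for some finite $p\ge1$. Proposition~\ref{pro:key} at the origin gives $\beta_{(0,0)}(3/2)>1$. Considering only the product of length $n$ with the largest norm, we obtain
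\[
\beta_u(p)\ge\beta_{(0,0)}(3/2)^{2p/3}\min_\omega Q_u(\omega),
\]
which exceeds one for large $p$.
\end{proof}

\noindent\textbf{Remark:} Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to the constant in the exponent. A sample complexity of degree $k$ in $1/\epsilon$ would give error $O(n^{-1/k})$ on every problem. Theorem~\ref{thm:lower} excludes this for every $k$, even with arbitrary problem-dependent constants and success probability $\frac12$. For $A=\sigma I$ and $\sigma\to0$, the best exponent is of order $\sigma^{2d}$, whereas least-squares TD has exponent $\frac12$. The bound includes the problems with $b=0$, whose value function is zero and is therefore exactly representable.

\section{Further Analysis}

We now show that the condition $\gamma^2\rmax>1$ is necessary, and return to the gradient TD algorithms.

\subsection{Learning with Small Importance Weights}

Below the threshold, the usual on-policy argument still works.

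\begin{proposition}\label{pro:td}
If $\gamma^2\rmax\le1$, then TD(0), $\theta_t=\theta_{t-1}+\alpha(\hat b_t-\hat A_t\theta_{t-1})$, is universal for $\alpha=1/(2d\rmax)$. It satisfies Lemma~\ref{lem:avg} with $p=2$ and $\kappa=\alpha\sigma_{\min}(A)^2/(4d)$, and so has polynomial sample complexity.
\end{proposition}
\begin{proof}
Fix $z$, and put $X=\phi^\top z$ and $X'=\gamma\phi'^\top z$. Since $\alpha\rho\|\phi\|^2\le\frac12$,
\[
\|(I-\alpha\hat A)z\|^2\le\|z\|^2-\alpha\rho(X^2-X'^2)-\tfrac12\alpha\rho(X-X')^2 .
\]
We have $\E[\rho X^2]=z^\top Cz$, and stationarity of $\xi$ gives $\E[\rho X'^2]\le\gamma^2\rmax z^\top Cz$. The Cauchy--Schwarz inequality gives $\|Az\|^2\le d\,\E[\rho(X-X')^2]$. Thus $\E\|(I-\alpha\hat A)z\|^2\le(1-2\kappa)\|z\|^2$.
\end{proof}

\subsection{Discussion of GTD and GTD2}

The mean dynamics of GTD and GTD2 have no eigenvalue as close to one as Proposition~\ref{pro:key} requires. As a result, these algorithms are not universal.

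\begin{corollary}\label{cor:gtd}
Let $\gamma^2\rmax>1$, $d\ge2$ and $\alpha>0$. Consider GTD or GTD2 with step size $\alpha$. On every problem of the ladder family with $\|A\|$ and $\|b\|$ small enough, either the algorithm is not stable, or $\|\bar\theta_n\|\to\infty$ in probability.
\end{corollary}
\begin{proof}
Suppose that the reduction has $\beta_{(0,0)}(1)\le1$. It is exact, so Proposition~\ref{pro:key} provides $\lambda$, and $x=(1-\lambda(u))/\alpha$ is a real eigenvalue of the matrix $F$ in \eqref{eq:F}. Since $F+F^\top\succeq0$, we have $x\ge0$. Lemma~\ref{lem:div} then gives $x=O(\sigma^{2d})$ at $u=(\sigma I,0)$. On the other hand, $\E[\hat M]=cI$ with $c=1$ or $c=\nu$, so $x(c-x)=\sigma^2$ and $x\ge\sigma^2/c$. This is a contradiction as $\sigma\to0$. Hence the reduction has $\beta_u(1)>1$ near the origin. Wherever the algorithm is stable, Lemma~\ref{lem:anti} with $p=1$ shows that $\bar\theta_n$ lies in any given bounded set with probability tending to zero.
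\end{proof}

\subsection{The Bias of Mean-Square Stable Algorithms}

The bias of GTD2-MP cannot be removed while keeping its stability.

\begin{corollary}\label{cor:bias}
Let $\gamma^2\rmax>1$ and $p>1$, and let an algorithm be $L^p$-stable on all of $\cC$. For Lebesgue-almost every member of the ladder family that lies in $\cC$, its output $\bar\theta_n$ converges almost surely to a point other than $\theta^*$.
\end{corollary}
\begin{proof}
By (F1), $\beta_u(1)<1$ on these problems. The ergodic theorem gives $\bar\theta_n\to\Gamma z^\circ(u)$, which is a rational function of $u$. If it agreed with $A^{-1}b$ on a set of positive measure, the algorithm would be exact. This contradicts Theorem~\ref{thm:exact}(a) at $u_0=(0,0)$.
\end{proof}

Table~\ref{tab:cmp} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Algorithm} & \textbf{Equilibrium} & \textbf{Behavior over $\cC$} & \textbf{Distance to equilibrium}\\ \hline\hline
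GTD, GTD2 ($d\ge2$) & $\theta^*$ & fails on some problems & --\\ \hline
GTD2-MP & $\theta_\alpha$ & $L^2$-stable, biased & $O(n^{-1/2})$\\ \hline
Determinant TD & $\theta^*$ & universal & $O(n^{-c\det(A)^2})$\\ \hline
Any universal algorithm & $\theta^*$ (limit) & universal & $\ge n^{-K\det(A)^2}$ (ladder family)\\ \hline
\end{tabular}
\caption{Fixed-step algorithms when $\gamma^2\rmax>1$}\label{tab:cmp}
\end{table}

\section{Summary}

We determined what linear update rules with fixed coefficients can achieve in off-policy evaluation. When $\gamma^2\rmax>1$, no such rule is at once stable on all problems, convergent to the TD solution, and of polynomial sample complexity. GTD2-MP gives up the second property. Determinant TD gives up the third, and its exponent has the best possible order. It serves to show that the lower bound is tight and is far too slow for practice. To obtain all three properties one must leave Definition~\ref{def:alg}, for instance through step sizes that depend on time or on the horizon, or through nonlinear updates.

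Several questions remain. Our bounds concern i.i.d.\ transitions and the uniform average of the iterates. We have not treated trajectory data with eligibility traces, or robust output rules such as medians. The constant $K$ depends on the algorithm, and it would be useful to know how it trades off against the time needed to forget the initial state.

\appendix

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
\begin{proof}
Iterating the hypothesis gives $\beta(p)\le(1-\kappa)^p$. Jensen's inequality gives $\|\bar H\|\le1-\kappa$, so $\|(I-\bar H)^{-1}\|\le1/\kappa$. Let $e_t=z_t-z^\circ$. By Minkowski's inequality, $\|e_t\|_{L^p}\le(1-\kappa)\|e_{t-1}\|_{L^p}+R$, so $\|e_t\|_{L^p}\le R/\kappa$. The vectors $m_t=e_t-\bar He_{t-1}$ are martingale differences with $\|m_t\|_{L^p}\le2R/\kappa$, and
\[
(I-\bar H)\sum_{t=1}^ne_t=\sum_{t=1}^nm_t+\bar H(e_0-e_n).
\]
Real martingale differences satisfy $\E|\sum_tm_t|^p\le2\sum_t\E|m_t|^p$ for $1\le p\le2$ (von Bahr \& Esseen, 1965). The same holds for vectors, because $\|x\|^p$ is a constant times the average of $|\langle x,v\rangle|^p$ over unit vectors $v$. The right-hand side of the display therefore has $L^p$ norm at most $(4n^{1/p}+2)R/\kappa$, and the bound follows.
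\end{proof}

\section{Proof of Lemma~\ref{lem:fam}}\label{app:fam}
\begin{proof}
Choose $x$ with $1/\gamma<x<\sqrt{\rmax}$, and an integer $J$ with $\gamma xJ>J+1$. The states are the triples $s=(i,\pm,j)$ with $1\le i\le d$ and $0\le j\le J$. With $e_i$ the $i$-th unit vector, put
\[
\phi(s)=\pm x^{j-J}e_i,\qquad \xi(s)\propto x^{-2j},\qquad s^+=(i,\pm,\,j+1\bmod(J+1)).
\]
Then $\E_\xi[\phi]=0$, and $w=\xi(s)\|\phi(s)\|^2$ does not depend on $s$. Hence $C=\nu I$ with $\nu=2w(J+1)$, and
\[
\gamma\,\E_\xi[\phi(s)\phi(s^+)^\top]=\nu'I,\qquad \nu'=2w\gamma(Jx+x^{-J})>\nu .
\]
Let $\zeta=\nu/\nu'\in(0,1)$ and $\eta=\min\{\nu,(1-\zeta)\gamma\nu^2\}$.

There are two actions. The target policy always takes action $1$, and the behavior policy takes it with probability $1/\rmax$, so $\rho\in\{0,\rmax\}$. For $\|A\|<\eta$, define
\[
P(s'|s,1)=\zeta\,\mathbf 1\{s'=s^+\}+\xi(s')\Big(1-\zeta-\frac{\phi(s)^\top A\phi(s')}{\gamma\nu^2}\Big).
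\]
These numbers are positive, and they sum to one because $\E_\xi[\phi]=0$. For the same reason, $\xi_1(s')=\sum_s\xi(s)P(s'|s,1)$ does not depend on $A$. Since $\xi(s)\le x^2\xi(s^+)$, we have $\xi_1\le x^2\xi<\rmax\xi$. So
\[
P(s'|s,2)=\frac{\rmax\xi(s')-\xi_1(s')}{\rmax-1}
\]
is a positive kernel, and it makes $\xi$ stationary for the behavior policy. Given $s$, let the reward be $\pm1$ with mean $\phi(s)^\top b/\nu$, independently of $a$ and $s'$. All sample probabilities are positive polynomials in $(A,b)$ on $U$. Finally,
\[
\E[\hat A]=\nu I-\zeta\nu'I+\nu^{-2}CAC=A,\qquad \E[\hat b]=Cb/\nu=b .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}
\begin{proof}
At a point of stability, (F1) gives $q\le1$ such that $\E\|\Psi_n\|^q$ decays geometrically. Hence $\sum_n\|\Psi_n\|<\infty$ almost surely, and $\sup_n\E\|z_n\|^q<\infty$. In particular, changing $z_0$ changes $S_n$ by an almost surely bounded amount. We show that a system that is not reduced can be replaced by one of smaller dimension with both stated properties. The lemma then follows by induction, using (F5).

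Suppose that a proper affine subspace $z_*+W$ is invariant under the column maps. Then $H(\omega)W\subset W$. Start the system at $z_*$ and take $z-z_*\in W$ as the new state. This changes $S_n$ only through the change of $z_0$. If $I-\bar H$ is invertible, so is its restriction to $W$. The equilibrium then lies in $z_*+W$, and $\vartheta$ is unchanged.

Suppose instead that a proper affine subspace $Y_*+W$ is invariant under the row maps. Then $WH(\omega)\subset W$ and $G'(\omega):=G(\omega)+Y_*H(\omega)-Y_*\in W$. With $g'=g+Y_*h$, we have for every letter and every $z$
\[
Gz+g=G'z+g'+Y_*\big(z-(Hz+h)\big).
\]
Replacing $(G,g)$ by $(G',g')$ therefore changes $S_n$ by $Y_*(z_n-z_0)$, which is bounded in probability at a point of stability. It leaves $\vartheta$ unchanged, since the last term has mean zero at the equilibrium. The annihilator $W^\perp$ is a non-zero common invariant subspace on which every $G'(\omega)$ vanishes. We may therefore pass to $\R^m/W^\perp$ without changing the output. If $I-\bar H$ is invertible, it remains so on the quotient, and the equilibrium maps to the equilibrium.
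\end{proof}

\section{Proof of Lemma~\ref{lem:anti}}\label{app:anti}

For a real random variable $X$, let $\mathcal Q(X,\Lambda)=\sup_x\PP(x\le X\le x+\Lambda)$. We use the Kolmogorov--Rogozin inequality (Rogozin, 1961): there is an absolute constant $c_0$ such that, for independent $X_1,\dots,X_N$ and $\Lambda>0$,
\begin{equation}\label{eq:KR}
\mathcal Q\Big(\sum_jX_j,\Lambda\Big)\le c_0\Big(\sum_j\big(1-\mathcal Q(X_j,\Lambda)\big)\Big)^{-1/2}.
\end{equation}

\begin{proof}
Adding to $S_n$ a term that is bounded in probability does not affect the claim. We may thus assume that the system is reduced and that $z_0=0$. By (F1), choose $p'\in(0,p)$ with $\beta(p')>1$, and $q\le\min\{1,p'\}$ with $\beta(q)<1$. Below, the constants $c_i>0$ do not depend on $n$. We have $\E\|\Psi_\ell\|^q\le c_1e^{-\ell/c_1}$ for all $\ell$.

\medskip\noindent\emph{Step 1: large products are not too rare.} We claim that for every large $x$ there is $\ell\le c_2\log x$ with
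\begin{equation}\label{eq:tail}
\PP(\|\Psi_\ell\|>x)\ge\frac{x^{-p'}}{c_2\log x}.
\end{equation}
Choose $\ell_*=O(\log x)$ with $x^{p'-q}\E\|\Psi_{\ell_*}\|^q\le\frac12$. Let $T$ be the minimum of $\ell_*$ and the first $t$ with $\|\Psi_t\|>x$. Applying this stopping rule repeatedly cuts the letters into i.i.d.\ pieces. The first $n$ letters consist of at most $n$ complete pieces and fewer than $\ell_*$ further letters, so
\[
\E\|\Psi_n\|^{p'}\le B^{p'\ell_*}\sum_{j=0}^n\big(\E\|\Psi_T\|^{p'}\big)^j .
\]
Since $\beta(p')>1$, we conclude that
\[
1<\E\|\Psi_T\|^{p'}\le(Bx)^{p'}\,\PP\Big(\max_{t\le\ell_*}\|\Psi_t\|>x\Big)+\tfrac12 .
\]
A union bound over $t$ gives \eqref{eq:tail}.

\medskip\noindent\emph{Step 2: words.} Running the system from $z$ over a finite word $w$ of letters gives a final state $\Psi(w)z+Z(w)$ and a total output $Y(w)z+f(w)$. This defines $\Psi$, $Z$, $Y$ and $f$. If $ww'$ denotes $w$ followed by $w'$, then
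\[
Z(ww')=\Psi(w')Z(w)+Z(w'),\qquad Y(ww')=Y(w)+Y(w')\Psi(w),
\]
and $f(ww')=f(w)+f(w')+Y(w')Z(w)$. Consequently,
\begin{equation}\label{eq:three}
f(w'ww'')=f(w'w)+f(ww'')-f(w)+Y(w'')\Psi(w)Z(w').
\end{equation}
For a random word $w$ of any fixed length, $\E\|Z(w)\|^q$ and $\E\|Y(w)\|^q$ are at most $c_3$. Fix $M$ such that $\|Z(w)\|>M$ and $\|Y(w)\|>M$ each have probability at most $\frac14$, for every length. Call a pair of words $(s,s')$ \emph{good} if $\|Z(s)\|\le M$ and $\|Y(s')\|\le M$.

\medskip\noindent\emph{Step 3: a large product moves the output.} For a random word of length $\ell$, $Z(w)$ has the law of the $\ell$-th partial sum of the almost surely convergent series $\sum_tH(\omega_1)\cdots H(\omega_{t-1})h(\omega_t)$. The limit law is invariant under the random map $z\mapsto H(\omega)z+h(\omega)$. Every letter has positive probability, so each of these maps sends the support into itself. The affine hull of the support is therefore invariant, and it equals $\R^m$ because the system is reduced. The same argument applies to $Y(w)$ and the row maps.

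Choose affinely independent points $z^0,\dots,z^m$ and $Y^0,\dots,Y^m$ in the two supports. There are $\epsilon,c_4>0$ such that, for all points $\tilde z^i$, $\tilde Y^k$ within $2\epsilon$ of these and for every matrix $\Psi$,
\[
\max_{i,k}\big|(\tilde Y^k-\tilde Y^0)\Psi(\tilde z^i-\tilde z^0)\big|\ge\|\Psi\|/c_4 .
\]
Since $\Psi_\ell\to0$ in probability, there are words $a_0,\dots,a_m$ and $a'_0,\dots,a'_m$ of a common length $\ell_0$ with
\[
\|Z(a_i)-z^i\|\le\epsilon,\qquad\|Y(a'_k)-Y^k\|\le\epsilon,\qquad\|\Psi(a_i)\|,\|\Psi(a'_k)\|\le\epsilon/M .
\]
Let $(s,s')$ be good. Then $Z(sa_i)$ and $Y(a'_ks')$ are within $2\epsilon$ of $z^i$ and $Y^k$. For any word $w$, put $X_{ik}=f(sa_iwa'_ks')$. By \eqref{eq:three},
\[
X_{ik}-X_{i0}-X_{0k}+X_{00}=\big(Y(a'_ks')-Y(a'_0s')\big)\Psi(w)\big(Z(sa_i)-Z(sa_0)\big).
\]
If $\|\Psi(w)\|>2c_4\Lambda$, the numbers $X_{ik}$ therefore cannot all lie in one interval of length $\Lambda$. So a random word $e$ of length $\ell+2\ell_0$ satisfies
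\begin{equation}\label{eq:one}
1-\mathcal Q\big(f(ses'),\Lambda\big)\ge\big(\min_\omega Q_u(\omega)\big)^{2\ell_0}\,\PP\big(\|\Psi_\ell\|>2c_4\Lambda\big).
\end{equation}

\medskip\noindent\emph{Step 4: many nearly independent blocks.} Let $\Lambda=4n^{1/p}$, and take $\ell$ from \eqref{eq:tail} with $x=2c_4\Lambda$. Split the $n$ letters as $s_0e_1s_1\cdots e_Ns_N$. Here each $e_j$ has length $\ell+2\ell_0$, each $s_j$ has a deterministic length of at least $2c_1\log n$, and $N\ge n/(c_5\log n)$. Repeated use of \eqref{eq:three} gives
\[
S_n=\sum_{j=1}^NX_j-\sum_{j=1}^{N-1}f(s_j)+E_n,\qquad X_j=f(s_{j-1}e_js_j),
\]
where $E_n=\sum_{j=1}^{N-1}Y(e_{j+1}s_{j+1})\Psi(s_j)Z(s_0e_1\cdots s_{j-1}e_j)$. The three factors in each term are independent, so $\E|E_n|^q\le c_1c_3^2/n$.

Each pair $(s_{j-1},s_j)$ is good with probability at least $\frac12$, and the pairs with even $j$ are independent. With probability tending to one, at least $N/5$ pairs are therefore good. Condition on any $s_0,\dots,s_N$ with this property. The $X_j$ are then independent, and \eqref{eq:KR}, \eqref{eq:tail} and \eqref{eq:one} give
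\[
\mathcal Q\Big(\sum_jX_j,\Lambda\Big)\le c_6\,n^{-(1-p'/p)/2}\log n\to0 .
\]
If $|S_n-x|\le n^{1/p}$ and $|E_n|\le1$, then $\sum_jX_j$ lies in an interval of length $\Lambda$ determined by $x$ and the $s_j$. This proves the lemma, uniformly in $x$.
\end{proof}

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
\begin{proof}
As above, $\Psi(w)$ is the product along a word $w$, which may be empty. By irreducibility, for $z\ne0$ the vectors $\Psi(w)z$ with $w$ of length less than $m$ span $\R^m$.

\medskip\noindent\emph{An extremal norm.} For $s>1$, the norm $N_s(z)=\sum_{n\ge0}s^{-n}\E\|\Psi_nz\|$ is finite and satisfies $\E[N_s(H(\omega)z)]\le sN_s(z)$. Scale it to have maximum one on the Euclidean unit sphere. By the Arzel\`a--Ascoli theorem, a subsequence converges as $s\downarrow1$ to a non-zero seminorm $N$ with
\begin{equation}\label{eq:ext}
\E[N(H(\omega)z)]\le N(z).
\end{equation}
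Its kernel is a common invariant subspace, since all letters have positive probability. So $N$ is a norm.

\medskip\noindent\emph{Simplicity.} Let $\bar Hv=v$ with $N(v)=1$. Choose a linear functional $l\le N$ with $l(v)=1$, and let
\[
\mathcal K=\{z:\ l(\Psi(w)z)=N(\Psi(w)z)\text{ for all words }w\}.
\]
As $N-l$ is convex and non-negative, $\mathcal K$ is a closed convex cone. It is invariant under every $H(\omega)$, and $\mathcal K\cap(-\mathcal K)=\{0\}$. It contains $v$, because $\E[N(\Psi_nv)-l(\Psi_nv)]\le0$ by \eqref{eq:ext}.

Every non-zero $z\in\mathcal K$ with $\bar Hz=z$ is an interior point of $\mathcal K$. Indeed, $z=\frac1m\sum_{n<m}\E[\Psi_nz]$ is a combination, with strictly positive weights, of elements of $\mathcal K$ that span $\R^m$. Suppose that $\bar Hv'=v'$ with $v'$ independent of $v$. Then $\{t:v+tv'\in\mathcal K\}$ is non-empty, closed and open, so it equals $\R$. Letting $t\to\pm\infty$ gives $\pm v'\in\mathcal K$, a contradiction. The eigenspace is thus one-dimensional. By \eqref{eq:ext}, the powers of $\bar H$ are bounded, so the eigenvalue $1$ has no larger Jordan block and is algebraically simple.

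\medskip\noindent\emph{The moment of order $\frac12$.} The functions $\chi_n(z)=\E[N(\Psi_nz)^{1/2}]$ are continuous. By \eqref{eq:ext} and Jensen's inequality, they are non-increasing in $n$ and at most one on the sphere $\{N=1\}$. Suppose that every $z$ on this sphere has $\chi_n(z)<1$ for some $n$. By compactness, $\max_{N(z)=1}\chi_n(z)<1$ for a single $n$. Iterating this bound and summing over a basis gives $\beta_u(1/2)<1$.

It remains to exclude a vector $z$ with $N(z)=1$ and $\chi_n(z)=1$ for all $n$. Since $\E[N(\Psi_nz)]\le1$, such a vector has $N(\Psi(w)z)=1$ for every word. Its orbit spans $\R^m$, so the products $\Psi(w)$ are uniformly bounded. Hence $N'(x)=\sup_w\|\Psi(w)x\|$ is a norm that no $H(\omega)$ increases. Choose a linear functional $l'\le N'$ with $l'(v)=N'(v)$. The variable $l'(\Psi_nv)$ is at most $N'(v)$ and has mean $N'(v)$, so $l'$ is constant on the orbit of $v$. This orbit spans $\R^m$, so $l'H(\omega)=l'$ for every letter. The kernel of $l'$ is then invariant. This forces $m=1$ and $H(\omega)\equiv1$, contrary to the hypothesis.
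\end{proof}

\section{Proof of Lemma~\ref{lem:div}}\label{app:div}
\begin{proof}
Let $k\ge1$ be the dimension of the kernel of $A_0$. For $A$ near $A_0$, take a singular value decomposition $A=O_1{\rm diag}(s_1,\dots,s_d)O_2$ with $s_1\le\dots\le s_d$. Then $s_1,\dots,s_k\le\|A-A_0\|$, while the other singular values are bounded below. So $s_1\cdots s_k$ is at most a constant times $|\det A|$. Define
\[
\tilde f(t_1,\dots,t_k)=f\big(O_1{\rm diag}(t_1,\dots,t_k,s_{k+1},\dots,s_d)O_2,\ v\big)
\]
on a small fixed cube around the origin. For $A$ close enough to $A_0$, the cube contains $(s_1,\dots,s_k)$, and the matrices involved stay in a fixed compact subset of $O$. The derivatives of $\tilde f$ of order at most $2k$ are therefore bounded uniformly in $A$ and $v$.

The function $\tilde f$ vanishes on each hyperplane $t_i=0$. With $I=\prod_i[0,s_i]$, this gives
\[
f(A,v)=\int_I\partial_1\cdots\partial_k\tilde f(t)\,dt=O(s_1\cdots s_k).
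\]
If $f\ge0$, then $\partial_i\tilde f$ also vanishes on $t_i=0$. Taylor's formula in each variable in turn gives
\[
f(A,v)=\int_I\prod_{i=1}^k(s_i-t_i)\;\partial_1^2\cdots\partial_k^2\tilde f(t)\,dt=O(s_1^2\cdots s_k^2).\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bach, F., \& Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In \emph{Advances in Neural Information Processing Systems}.

von Bahr, B., \& Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36, 299--303.

Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. In \emph{International Conference on Machine Learning}.

Bougerol, P., \& Picard, N. (1992). Strict stationarity of generalized autoregressive processes. \emph{Annals of Probability}, 20, 1714--1730.

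Buraczewski, D., Damek, E., \& Mikosch, T. (2016). \emph{Stochastic Models with Power-Law Tails}. Springer.

Dai, B., Shaw, A., Li, L., Xiao, L., He, N., Liu, Z., Chen, J., \& Song, L. (2018). SBEED: Convergent reinforcement learning with nonlinear function approximation. In \emph{International Conference on Machine Learning}.

Derezi\'nski, M., \& Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. In \emph{Advances in Neural Information Processing Systems}.

Durmus, A., Moulines, E., Naumov, A., Samsonov, S., Scaman, K., \& Wai, H.-T. (2021). Tight high probability bounds for linear stochastic approximation with fixed stepsize. In \emph{Advances in Neural Information Processing Systems}.

Haque, S. U., Khodadadian, S., \& Maguluri, S. T. (2024). Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.

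Hirano, K., \& Porter, J. R. (2015). Location properties of point estimators in linear instrumental variables and related models. \emph{Econometric Reviews}, 34.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131, 207--248.

Kobeissi, Z., \& Berthier, \'E. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967.

Lakshminarayanan, C., \& Szepesv\'ari, C. (2017). Linear stochastic approximation: Constant step-size and iterate averaging. arXiv:1709.04073.

Lakshminarayanan, C., \& Szepesv\'ari, C. (2018). Linear stochastic approximation: How far does constant step-size and iterate averaging go? In \emph{International Conference on Artificial Intelligence and Statistics}, 1347--1355.

Li, G., Wu, W., Chi, Y., Ma, C., Rinaldo, A., \& Wei, Y. (2023). High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.

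Liu, B., Gemp, I., Ghavamzadeh, M., Liu, J., Mahadevan, S., \& Petrik, M. (2018). Proximal gradient temporal difference learning: Stable reinforcement learning with polynomial sample complexity. \emph{Journal of Artificial Intelligence Research}, 63, 461--494. arXiv:2006.03976.

Mishchenko, K., Kovalev, D., Shulgin, E., Richt\'arik, P., \& Malitsky, Y. (2020). Revisiting stochastic extragradient. In \emph{International Conference on Artificial Intelligence and Statistics}.

Protasov, V. Yu. (1997). The generalized joint spectral radius. A geometric approach. \emph{Izvestiya: Mathematics}, 61.

Protasov, V. Yu. (2010). When do several linear operators share an invariant cone? \emph{Linear Algebra and its Applications}, 433.

Qian, X., \& Zhang, S. (2023). Revisiting a design choice in gradient temporal difference learning. arXiv:2308.01170.

Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory of Probability and its Applications}, 6.

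Samsonov, S., Tiapkin, D., Naumov, A., \& Moulines, E. (2024). Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. In \emph{Conference on Learning Theory}.

Sutton, R., Szepesv\'ari, C., \& Maei, H. (2008). A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. In \emph{Advances in Neural Information Processing Systems}.

Sutton, R., Maei, H., Precup, D., Bhatnagar, S., Silver, D., Szepesv\'ari, C., \& Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{International Conference on Machine Learning}.

White, A., \& White, M. (2016). Investigating practical linear temporal difference learning. In \emph{International Conference on Autonomous Agents and Multiagent Systems}.

Yao, H. (2023). A new gradient TD algorithm with only one step-size: Convergence rate analysis using $L$-$\lambda$ smoothness. arXiv:2307.15892.

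Yoon, T., \& Loizou, N. (2026). On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182.

\endgroup
\end{document}
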